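# Sparsity by Overfitting: Exact Loss and Penalty-Free Selection for Soft-Thresholded Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary:** A varying coefficient with zero regions can be estimated by passing a spline through a soft-thresholding operator and minimizing the residual sum of squares. Nothing in the residual sum of squares rewards zeros, so it is unclear why the estimate should vanish where the true coefficient does. We show that it vanishes because it overfits. With $q$ knot intervals and $N=n/q$ observations per interval, the global minimizer spends its free parameters on false spikes of relative width about $N^{-1/5}$, asymptotically at least one for every two knot intervals in a zero region. It then has no parameters left for wide false signals. Zero regions are therefore recovered consistently in measure without any penalty. The price is a squared loss equivalent to $\sigma^2q\log N/(5n)$ per unit length of zero region. The constant $1/5$ is the same for every spline degree of at least two, every fixed threshold and every regular design. A ridge penalty on the latent spline suppresses the spikes above the scale $q\log n/n$, but no ridge parameter removes the logarithm uniformly.

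**Key words:** Degrees of freedom; Likelihood ratio; Metric entropy; Region selection; Soft-thresholding; Unidentifiable models.

## 1. Introduction

An effect that varies with an index, such as age or body mass, may be absent over part of the range of that index. Most methods for finding such zero regions use a sparsity penalty (James et al., 2009; Zhou et al., 2013; Kong et al., 2015; Lin et al., 2017). An alternative is to write the effect as a soft-thresholded smooth function, as Kang et al. (2018) did for image regression. Yang et al. (2023) developed this idea into the soft-thresholded varying coefficient (STV) estimator. It minimizes a smoothed least-squares criterion over latent splines with a small ridge penalty. In the version for survival data, the ridge parameter is set to $n^{-2}$ (Yang et al., 2022).

Yang et al. (2023) derived a convergence rate and a limiting distribution, assuming that the Hessian of the criterion has a bounded inverse near a population target. They assessed the recovery of zero regions by simulation. On a zero region, however, the latent function is unidentified. The Hessian assumption leaves open what least squares does with that freedom.

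Loss of identifiability is known to inflate likelihood ratios. Hartigan (1985) found divergence for normal mixtures. Hagiwara et al. (2001) and Fukumizu (2003) gave logarithmic lower bounds for neural networks. Shen et al. (2020) determined, up to constants, the logarithmic factors in the minimax risk for free-knot splines. Hansen and Sokol (2014) described the contribution of model search to the degrees of freedom of nonlinear least squares. These results do not give the size or the shape of the error for the STV estimator, whose knots are fixed and whose dimension grows.

We obtain three results. First, we find the loss and the likelihood ratio of the STV estimator with their exact leading constants. Second, we prove that the estimator selects zero regions consistently with no penalty, and we describe its false positives. Third, we locate the ridge scale at which these false positives are suppressed.

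The main tool is a bound on the number of ways in which an affine family of polynomials can place nearly double zeros. Its proof uses the Sauer lemma of Hanneke et al. (2026). The matching construction uses the familiar fact that the best of $M$ disjoint bumps fitted to noise gains about $2\sigma^2\log M$ (see, e.g., Dümbgen and Spokoiny, 2001).

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. Conditions and proofs follow in Sections S1–S3.

## 2. Method

### 2.1 Model

We observe $n$ independent copies of $(X,W,Y)$, where
$$Y=X^T\beta_0(W)+\epsilon,\qquad X\in\mathbb R^p,\quad W\in[0,1],\quad \operatorname{var}(\epsilon)=\sigma^2,$$
and $p$ is fixed. For a fixed $\alpha>0$, let $\zeta(u)=\operatorname{sign}(u)(|u|-\alpha)_+$, applied to vectors componentwise. We assume $\beta_0=\zeta(\theta_0)$ for a smooth function $\theta_0$. With $|\cdot|$ denoting the length of a set, write
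$$Z_j=\{w:\beta_{0j}(w)=0\},\qquad z(A)=\sum_{j=1}^p|Z_j\cap A|,\qquad z=z([0,1]).$$

### 2.2 Estimation

Let $\mathbb F$ be the space of splines of fixed degree $d\ge2$ with simple knots at the multiples of $1/q$, and put $N=n/q$. The smoothed thresholding operator is
$$H_\eta(u)=\varphi(u-\alpha)-\varphi(-u-\alpha),\qquad \varphi(v)=v\{1/2+\pi^{-1}\arctan(v/\eta)\},$$
with $H_0=\zeta$. The criterion of Yang et al. (2023) is
$$L_n(\theta)=\sum_{i=1}^n\big[Y_i-X_i^TH_\eta\{\theta(W_i)\}\big]^2+\rho\sum_{i=1}^n|\theta(W_i)|^2,\qquad\theta\in\mathbb F^p .$$

Let $\hat\theta$ be any estimator with $L_n(\hat\theta)\le\inf L_n+o(q\log n)$, where the tolerance is deterministic, and let $\hat\beta=\zeta(\hat\theta)$. This covers every global minimizer. The choice $\eta=\rho=0$ is plain least squares over soft-thresholded splines.

## 3. Asymptotic Properties

Conditions (C1)–(C4) of Section S1 are assumed throughout.

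**Theorem 1 (Exact loss).** *Let $0\le\rho=o(q\log n/n)$. For every fixed interval $A\subset[0,1]$,*
$$\frac1{\sigma^2q\log N}\sum_{i:W_i\in A}\big[X_i^T\{\hat\beta(W_i)-\beta_0(W_i)\}\big]^2\to_p\frac{z(A)}5 .$$
*Moreover,*
$$\frac{\sum_i\epsilon_i^2-\sum_i\{Y_i-X_i^T\hat\beta(W_i)\}^2}{\sigma^2q\log N}\to_p\frac z5 .$$
*If $z>0$, then $\int_0^1|\hat\beta-\beta_0|^2dw$ lies between two positive multiples of $q\log n/n$ with probability tending to one.*

Thus a spline coefficient on a zero region costs $(\log N)/5$ degrees of freedom. With Gaussian errors, twice the log likelihood ratio for testing $\beta_0\equiv0$ is equivalent to $(pq/5)\log N$, whereas for ordinary splines it is equivalent to $pq$.

Under (C4), the squared-error bound $O_p(q/n+q^{-2m})$ of Yang et al. (2023) is $O_p(q/n)$. Theorem 1 shows that this bound fails for global minimizers when a zero region is present and the ridge is small. Their Hessian assumption is therefore a substantive restriction.

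**Theorem 2 (Selection without a penalty).** *Let $0\le\rho=o(q\log n/n)$ and fix $j$.*

*(a) The symmetric difference between $\{w:\hat\beta_j(w)=0\}$ and $Z_j$ has length $o_p(1)$.*

*(b) For each $\tau\in(0,1)$, the set $\{w:\hat\beta_j(w)\ne0\}$ has at least $q\{|Z_j|/2-o_p(1)\}$ connected components $J\subset Z_j$ such that*
$$N^{-1/5-\tau}\le q|J|\le N^{-1/5+\tau},\qquad N^{-2/5-\tau}\le\sup_J|\hat\beta_j|\le N^{-2/5+\tau}.$$

By part (a), the true positive and true negative ratios, measured by length, tend to one. By part (b), the number of false turning points nevertheless diverges. The false spikes are also much taller than the usual standard error $N^{-1/2}$.

The thresholding operator alone does not produce this sparsity. For $d=0$ and $\eta=\rho=0$, the estimate is the ordinary piecewise constant fit, which under continuous errors is nowhere zero.

An informal calculation explains the constant. Measure length in knot intervals. A bounded spline that exceeds $\alpha$ over a width $\lambda$ does so by at most a multiple of $\lambda^2$. The resulting bump reaches the noise level when $N\lambda^5\approx1$. Choosing the best of $1/\lambda$ locations gains $2\sigma^2\log(1/\lambda)$. This uses two parameters, one for height and one for location, so the gain per parameter is $\sigma^2(\log N)/5$. The substance of the proof is that no configuration, however degenerate, uses parameters more efficiently.

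**Theorem 3 (Effect of the ridge).**

*(a) If $\rho\to0$ and $n\rho/(q\log n)\to\infty$, then $\hat\beta_j$ vanishes identically on all but $o_p(q)$ of the knot intervals contained in $Z_j$.*

*(b) There is $c>0$ with the following property. For every deterministic sequence $\rho=\rho_n\ge0$, there are numbers $b_n\in[0,1]$ such that, when $\beta_0\equiv(b_n,0,\dots,0)^T$,*
$$\Pr\Big\{\int_0^1|\hat\beta-\beta_0|^2dw\ge c\,q\log n/n\Big\}\to1 .$$

## 4. Discussion

The STV estimator has two sources of sparsity. Above the ridge scale $q\log n/n$, the penalty pulls the latent spline inside the threshold band. Below that scale, the spline stays mostly inside the band because narrow excursions are the most efficient way to fit noise. In the second regime, a count of spline coefficients eventually understates the complexity of the fit. An endpoint of the estimated zero set is then not, by itself, evidence of a turning point.

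The results concern global minimizers and near-minimizers, and a gradient method may stop at a local solution that behaves differently. They are also first-order statements on a logarithmic scale. Since $(\log N)/5<1$ for $N\le148$, they do not conflict with good performance in moderate samples. We have not determined the behavior at $\rho\asymp q\log n/n$, a rate in Theorem 2(a), or whether the spike count in Theorem 2(b) is sharp.

## Supporting Information

Positive constants $c,C$ do not depend on $n$ and may change between appearances. "With high probability" means with probability tending to one. We use the variable $x=qw\in[0,q]$, keep the same symbols for functions, and put $x_i=qW_i$. The knots are then integers, and the unit intervals between them are called *cells*. Set
$$\delta=N^{-1/2},\qquad\lambda=N^{-1/5},\qquad\Lambda=\log(1/\lambda),\qquad r_n=q\log n\asymp q\Lambda .$$

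For an $\mathbb R^p$-valued function $g$ and a set $I$, let
$$\|g\|_I^2=\int_I|g|^2dx,\qquad\|g\|_{n,I}^2=\sum_{x_i\in I}\{X_i^Tg(x_i)\}^2,\qquad\mathcal E(g)=\sum_i\epsilon_iX_i^Tg(x_i).$$
We omit $I$ when it is the whole domain. For $\theta\in\mathbb F^p$, define
$$f_\theta=\zeta(\theta)-\beta_0,\qquad\Gamma(\theta)=2\mathcal E(f_\theta)-\|f_\theta\|_n^2,\qquad\operatorname{pen}(\theta)=\rho\sum_i|\theta(x_i)|^2,$$
and put $\hat f=f_{\hat\theta}$. The gain $\Gamma(\theta)$ is the reduction in the residual sum of squares when $\beta_0$ is replaced by $\zeta(\theta)$. We freely use the equivalence of norms on polynomials of degree at most $d$.

### S1. Regularity conditions

**(C1)** $X$ is bounded, the eigenvalues of $\mathrm E(XX^T\mid W)$ are at least a positive constant, and the density of $W$ lies between two positive constants on $[0,1]$.

**(C2)** The error is independent of $(X,W)$, has variance $\sigma^2>0$, and satisfies $\mathrm Ee^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all real $t$.

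**(C3)** Each $\theta_{0j}$ is Hölder smooth of order $m\in(1/2,d+1]$. Each $Z_j$ is a finite, possibly empty, union of intervals and points.

**(C4)** $q\asymp n^\nu$ with $1/(2m+1)\le\nu<1/2$, and $0\le\eta=O(N^{-1/2})$.

The design and tail conditions follow Yang et al. (2023), and (C2) includes Gaussian errors. Condition (C4) includes the usual choice $q\asymp n^{1/(2m+1)}$ with $\eta=o(q^{-m})$. We impose no Hessian condition.

### S2. Technical derivations

#### S2.1 The smoothed operator

We have $v_+-\varphi(v)=\pi^{-1}|v|\arctan(\eta/|v|)\in[0,\eta/\pi]$ and $|\varphi'|\le2$. Hence $|H_\eta-\zeta|\le\eta/\pi$, and $H_\eta$ is Lipschitz uniformly in $\eta$.

#### S2.2 Spline approximants

A local quasi-interpolant (de Boor, 2001, Chapter XII) gives a deterministic $\theta^*\in\mathbb F^p$ within $Cq^{-m}\le C\delta$ of $\theta_0$ in supremum norm. Therefore
$$\|\theta^*\|_\infty\le C,\qquad\|f_{\theta^*}\|_\infty\le C\delta,\qquad\|f_{\theta^*}\|_n^2\le Cq. \tag{S2.1}$$

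Given $\gamma>0$, choose a finite union $Z_j^\gamma$ of closed intervals in the interior of $Z_j$ with $|Z_j\setminus Z_j^\gamma|\le\gamma$. Let $\chi_j$ be smooth, with values in $[0,1]$, equal to zero off $Z_j$ and to one near $Z_j^\gamma$. For $a\in\{0,\alpha\}$, replacing $\theta_{0j}$ by $(1-\chi_j)\theta_{0j}+a\chi_j$ preserves its smoothness and its image under $\zeta$. The quasi-interpolant reproduces constants locally. For large $n$, we may therefore require in addition to (S2.1) that $\theta_j^*=a$ on $qZ_j^\gamma$.

### S3. Technical proofs

The first lemma is a version, for unequal alphabets, of the main theorem of Hanneke et al. (2026). The proof follows their polynomial method.

**Lemma 1.** *Let $T\subset\prod_{l=1}^k\{0,\dots,M_l-1\}$, and let $s\ge0$ and $\mu\ge1$ be integers. Suppose that, for each set $S$ of $s+1$ coordinates and each nonempty subset $U$ of the projection $T_S$, some axis-parallel line contains between $1$ and $\mu$ points of $U$. Then*
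$$\#T\le(2\mu)^k\max_{\#S\le s}\prod_{l\in S}M_l .$$

*Proof of Lemma 1:* All monomials below have exponent less than $M_l$ in variable $l$. For $\#S=s+1$, let $\mathcal P_S$ be the span of the monomials in the variables of $S$ that have at least one exponent less than $\mu$.

Every function on a subset $U\subset T_S$ is the restriction of a member of $\mathcal P_S$. To see this, take a line as in the hypothesis. Products of Lagrange polynomials give members of $\mathcal P_S$ that vanish at all grid points off the line and take arbitrary values at the points of $U$ on it. Remove these points and use induction on $\#U$.

Monomials span the functions on $T$. If a monomial has $s+1$ exponents that are at least $\mu$, replace its factor in those variables by a member of $\mathcal P_S$ that agrees with it on $T_S$. Each resulting monomial has fewer such exponents. Hence the monomials with at most $s$ such exponents span the functions on $T$. Counting them gives the bound. ∎

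The next lemma says that each freely located pair of nearby zeros uses two dimensions.

**Lemma 2.** *Let $\mathcal A$ be an affine space, of dimension at most $D$, of $k$-tuples $(P_1,\dots,P_k)$ of real polynomials of degree at most $d$. Let $\delta\le1/3$, and let $M_l\le1/\delta$ be positive integers. Let $T$ consist of those $a\in\prod_l\{0,\dots,M_l-1\}$ for which some member of $\mathcal A$ satisfies, for every $l$:*

- *$P_l$ has two distinct zeros in $[a_l/M_l,(a_l+2)/M_l]$;*
- *the supremum of $|P_l|$ on this interval lies in $[\delta,1/\delta]$.*

*Then, with $C$ depending only on $k$ and $d$,*
$$\#T\le\{C\log(1/\delta)\}^C\max_{\#S\le D/2}\prod_{l\in S}M_l .$$

*Proof of Lemma 2:* For each $a\in T$, fix a witness $P^a$ and put $Q_l^a(v)=P_l^a\{(a_l+v)/M_l\}$. The *scale* of a nonzero integer $v$ is $\lfloor\log_2|v|\rfloor$.

*Step 1: types.* Call an integer $e\in[0,\log_2(1/\delta)]$ *bad* for $Q_l^a$ if that polynomial has a complex zero $\omega$ with $2^e/(4d)\le|\omega|\le8d\,2^e$. The number of bad scales is bounded in terms of $d$.

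The *type* of $a$ records, for each $l$, the bad scales and the integer part of $\log_2\sup_{[0,2]}|Q_l^a|$. There are at most $\{C\log(1/\delta)\}^C$ types, so we may restrict $T$ to a single type. After rescaling each $P_l$, we have $1\le\sup_{[0,2]}|Q_l^a|<2$ for all $a$ and $l$.

Let $Q=Q_l^a$, and let $v$ be an integer with $2\le|v|<M_l$ whose scale is not bad. We claim that
$$1\le vQ'(v)/Q(v)\le d+1,\qquad|Q(v)|\ge cv^2. \tag{S3.1}$$

Each zero is either small, with $|\omega|<|v|/(4d)$, or large, with $|\omega|>4d|v|$. The two zeros in $[0,2]$ are small. The sum $vQ'(v)/Q(v)=\sum_\omega v/(v-\omega)$ differs from the number of small zeros by at most $d/(4d-1)\le1/3$. This proves the first assertion.

For every zero, $|v-\omega|\ge(2+|\omega|)/4$. For the two zeros in $[0,2]$, also $|v-\omega|\ge|v|(2+|\omega|)/8$. The modulus of the leading coefficient, multiplied by $\prod_\omega(2+|\omega|)$, is at least $\sup_{[0,2]}|Q|\ge1$. This proves the second assertion.

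*Step 2: a point with neighbors at many scales.* Suppose that, for each point of a finite set of integers, its distances to the other points have at most $E$ scales. Then the set has at most $4^E$ points. Indeed, cut its convex hull into four equal parts. Every point has a distance of at least half the diameter, and the scale of that distance does not occur within its own part. Induction on $E$ applies.

We verify the hypothesis of Lemma 1 with $s=\lfloor D/2\rfloor$ and $\mu=k4^E$, for a large constant $E$. Suppose it fails for some $S$ and $U\subset T_S$. Then every axis-parallel line meeting $U$ contains more than $\mu$ of its points.

Call a point of $U$ *poor* in direction $l$ if its distances to the other points of $U$ on its line in that direction have at most $E$ scales. Each line has at most $4^E$ points that are poor in its direction. Hence fewer than $\#U/k$ points are poor in any one direction, and some $a\in U$ is poor in none.

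Fix a large constant $v_0\ge2$, and take $E$ large in terms of $v_0$ and $d$. For each $l\in S$, we can then choose $a^{l,1},a^{l,2}\in U$ that differ from $a$ only in coordinate $l$ and have the following property. The differences $v_t=a_l-a_l^{l,t}$ have scales that are not bad, and
$$|v_1|\ge v_0,\qquad|v_2|\ge2(d+1)|v_1| .$$

*Step 3: dimension.* Lift $a$ and the $a^{l,t}$ to points of $T$, and denote their witnesses by $P^0$ and $P^{l,t}$. Define a linear map $\Psi$ into $(\mathbb R^2)^S$ by
$$\Psi_l(P)=\big(P_l(a_l/M_l),\ P_l'(a_l/M_l)/M_l\big)^T .$$
At the witness of a point whose $l$th coordinate is $a_l$, the vector $\Psi_l$ has the form $(Q(0),Q'(0))^T$. It is then bounded by a constant depending only on $d$.

On the other hand, (S3.1) gives $\Psi_l(P^{l,t})=y_t(1,g_t)^T$ with
$$|y_t|\ge cv_1^2,\qquad1/|v_1|\le|g_1|\le d+1,\qquad|g_2|\le1/(2|v_1|).$$
The matrix with columns $(1,g_1)^T$ and $(1,g_2)^T$ has bounded norm and determinant of modulus at least $1/(2|v_1|)$. So the matrix with columns $\Psi_l(P^{l,1})$ and $\Psi_l(P^{l,2})$ has least singular value at least $cv_0$.

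Consider the square matrix with columns $\Psi(P^{l,t}-P^0)$, for $l\in S$ and $t=1,2$. It is a block diagonal matrix with least singular value at least $cv_0$, plus a matrix with bounded entries. It is invertible when $v_0$ is large in terms of $k$ and $d$. Hence $D\ge2(s+1)>D$, a contradiction. Lemma 1 completes the proof. ∎

Now fix $\tau\in(0,1)$ and a *block* of $K$ consecutive cells. The scalar splines on the block form a space $V$ of dimension $K+d$. For $\theta\in V$, define two counts.

- $F(\theta)$ is the number of *wide* cells, meaning those on which $\{\zeta(\theta)\ne0\}$ has length at least $\tau$.
- $G(\theta)$ is the number of components $J$ of $\{\zeta(\theta)\ne0\}$ whose closure lies in the interior of a cell and for which $\|\zeta(\theta)\|_J\ge\delta$ and $|J|\le\lambda^{1-\tau}$.

The *deficiency* of $\theta$ is $\Delta=\max\{F,\tau(K-2G)\}\in[0,K]$.

**Lemma 3.** *Fix $C_0$. For $R\ge1$ and given values of $F$ and $G$, consider the functions $\zeta(\theta)$ with $\theta\in V$, $\|\theta\|_\infty\le C_0$, $\|\zeta(\theta)\|\le R\delta$, and these two counts. For small $\delta$, they can be covered by $L_2$ balls of radius $C\delta$, the logarithm of whose number is at most*
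$$\tfrac12\Lambda(K+d-\Delta)+C\log\{R\log(1/\delta)\}.$$
*The constant depends only on $K,d,\alpha,\tau$ and $C_0$.*

*Proof of Lemma 3:* First restrict $\theta$ to an affine subspace of $V$ of dimension $D$. Write $\zeta(\theta)$ as a sum of at most $C$ bumps $(\theta\mp\alpha)1_J$, where $J$ is a component of $\{\pm\theta>\alpha\}$ within one cell. Discard the bumps of norm less than $\delta$.

Each remaining bump has $|J|\ge c\delta^2$. Translate its cell to $[0,1]$. Let $M$ be the power of two with $1/(2M)<|J|\le1/M$, and let $a=\lfloor M\inf J\rfloor$. Then $J\subset[a/M,(a+2)/M]$.

If $J$ reaches an end of its cell, then $a\in\{0,M-1\}$. Otherwise call the bump *interior*. Both of its endpoints are then zeros of $\theta\mp\alpha$. Since $|\theta''|\le C$, its height is at most $C|J|^2$, and $\delta^2\le C|J|^5$. Thus interior bumps satisfy
$$|J|\ge c\lambda,\qquad M\le C/\lambda. \tag{S3.2}$$

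Record the cell, sign and value of $M$ for each bump, together with which cell ends it reaches. There are at most $\{C\log(1/\delta)\}^C$ such lists. Given a list, the polynomials $\theta\mp\alpha$ of the interior bumps range over an affine space of dimension at most $D$. Their suprema on the intervals $[a/M,(a+2)/M]$ lie in $[\delta,C]$. Lemma 2 therefore bounds the number of possible vectors of positions $a$.

Given $M$ and $a$, substitute $v=Mx-a$ and divide the bump by $\delta M^{1/2}$. The result has norm at most $R$ and is a polynomial restricted to a subinterval of $[0,2]$ of length greater than $1/2$. Its coefficients are therefore at most $CR$. Round them to integers, and round the endpoints to multiples of $R^{-2}$. This gives at most $(CR)^C$ possibilities and changes the original bump by at most $C\delta$ in norm. Altogether, the logarithm of the covering number is at most
$$\max_{\text{lists}}\ \max_{\#S\le D/2}\ \sum_{l\in S}\log M_l+C\log\{R\log(1/\delta)\}, \tag{S3.3}$$
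where $S$ ranges over sets of interior bumps.

We apply (S3.3) twice. First take the whole space, so that $D=K+d$. At most $G$ interior bumps have $M_l>\lambda^{-(1-\tau)}$. By (S3.2), the first term of (S3.3) is at most
$$\Lambda\{(1-\tau)D/2+\tau G\}+C\le\tfrac12\Lambda\{K+d-\tau(K-2G)\}+C .$$

Second, each wide cell contains a bump of length at least $c\tau$. Hence $|\theta\mp\alpha|\le CR\delta$ throughout that cell, for one of the two signs. Fix the wide cells and their signs, which can be done in at most $3^K$ ways. At least $F$ B-splines are nonzero on wide cells. By local linear independence and the partition of unity, their coefficients are within $CR\delta$ of $\pm\alpha$.

Round these coefficients to multiples of $\delta$. This moves $\theta$ by at most $\delta$ in supremum norm. It also places $\theta$ in one of at most $(CR)^{K+d}$ affine subspaces of dimension at most $K+d-F$. Apply (S3.3) to each, with $R+K^{1/2}$ and $C_0+1$ in place of $R$ and $C_0$. Its first term is at most $\frac12\Lambda(K+d-F)+C$.

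The smaller of the two bounds proves the lemma. ∎

**Lemma 4.** *Fix $C_1$. The following statements hold with high probability.*

*(a) For every cell $I$ and every Lipschitz function $g$ on $I$,*
$$\|g\|_{n,I}\le C\{\|g\|_I/\delta+\operatorname{Lip}(g)\},\qquad\|g\|_I/\delta\le C\{\|g\|_{n,I}+\operatorname{Lip}(g)\}.$$
*Also, $\operatorname{pen}(\theta)=\{1+o(1)\}n\rho\int|\theta|^2dP_W$ uniformly on $\mathbb F^p$, where $P_W$ is the law of the index.*

*(b) If $g$ is piecewise polynomial of degree at most $d$ on at most $C_1q$ intervals, then $|\mathcal E(g)|\le Cr_n^{1/2}\|g\|_n$. For all $\theta\in\mathbb F^p$,*
$$|\mathcal E(f_\theta)|\le Cr_n^{1/2}(\|f_\theta\|_n+q^{1/2}).$$

*(c) Every $\theta$ in $\Theta_n=\{\theta\in\mathbb F^p:\|f_\theta\|_n^2\le C_1r_n\}$ satisfies $\|\theta\|_\infty\le C$ and $\|f_\theta\|_\infty\le1/\log n$. Uniformly over splines with any fixed bound on $\|\theta\|_\infty$,*
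$$\|f_\theta\|^2/\delta^2+q\asymp\|f_\theta\|_n^2+q .$$

*(d) Uniformly over $\theta\in\Theta_n$,*
$$\Gamma(\hat\theta)-\operatorname{pen}(\hat\theta)\ge\Gamma(\theta)-\operatorname{pen}(\theta)-Cq^{1/2}\|\hat f\|_n-o(r_n). \tag{S3.4}$$
*Moreover,*
$$\tfrac12\|\hat f\|_n^2+\operatorname{pen}(\hat\theta)\le\operatorname{pen}(\theta^*)+Cr_n. \tag{S3.5}$$

*Proof of Lemma 4:* (a) Cut each cell into $\lceil1/\delta\rceil$ equal bins. The expected count of a bin has order $1/\delta$, which is a positive power of $n$. By Bernstein's inequality and a union bound, all counts are $1+o(1)$ times their expectations. Likewise, the sum of $X_iX_i^T$ over each bin has all eigenvalues of order $1/\delta$.

Hence $\|g\|_{n,I}\asymp\|g\|_I/\delta$ for functions constant on bins. Approximating a general $g$ by such a function, with uniform error $\delta\operatorname{Lip}(g)$, proves the two inequalities. Polynomials satisfy $\operatorname{Lip}(g)\le C\|g\|_I$. The same approximation thus gives the assertion about the penalty, and also
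$$\sup_I|g|\le C\delta\|g\|_{n,I}\quad\text{for polynomials }g\text{ of degree at most }d. \tag{S3.6}$$

(b) The vectors $(X_i^Tg(x_i))_{i\le n}$ lie in a union of at most $(n+1)^{C_1q}$ subspaces of dimension at most $Cq$. Apply the sub-Gaussian tail bound, conditionally on the design, to a $1/2$-net of the unit sphere of each subspace. This proves the first assertion. Apply it to $\zeta(\theta)-\zeta(\theta^*)$, and use (S2.1) and $\mathcal E(f_{\theta^*})=O_p(q^{1/2})$, to obtain the second.

(c) Since $\nu<1/2$, we have $r_n/N=O(n^{-c})$. As $\theta-f_\theta$ is bounded, $\|\theta\|_{n,I}\le\|f_\theta\|_n+CN^{1/2}\le C/\delta$ on $\Theta_n$. By (S3.6), $\theta$ is bounded.

For any bounded spline $\theta$, the function $\zeta(\theta)-\zeta(\theta^*)$ has a bounded Lipschitz constant. Part (a) and (S2.1) then give the norm equivalence. On $\Theta_n$, this function has squared $L_2$ norm $O(r_n/N)$, so its supremum is $O\{(r_n/N)^{1/3}\}$. The bound on $\|f_\theta\|_\infty$ follows.

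(d) Comparison with $\theta=0$ gives $\|\hat\theta\|_n=O_p(n^{1/2})$. By (S3.6), $\|\hat\theta\|_\infty\le n$ with high probability.

Put $e_\theta=H_\eta(\theta)-\zeta(\theta)$. By Section S2.1 and (C4), $\|e_\theta\|_n\le Cq^{1/2}$. The splines with $\|\theta\|_\infty\le n$ have an $n^{-2}$-net in supremum norm of size $\exp(Cr_n)$. A union bound and the Lipschitz property give $|\mathcal E(e_\theta)|\le C(qr_n)^{1/2}$ for all these splines. Expanding the square yields
$$L_n(\theta)=\sum_i\epsilon_i^2-\Gamma(\theta)+\operatorname{pen}(\theta)+O\{q^{1/2}(\|f_\theta\|_n+r_n^{1/2})\}.$$
This proves (S3.4). Taking $\theta=\theta^*$ and using (b) proves (S3.5). ∎

Divide $[0,q]$ into blocks of $K$ cells, with a possibly shorter last block. Let $A\subset[0,1]$ be a fixed finite union of intervals. Call a pair $(j,\mathcal B)$ *null* if $\mathcal B$ is a full block contained in $q(Z_j\cap A)$. Let $\Delta_A(\theta)$ be the sum of the deficiencies of $\theta_j|_{\mathcal B}$ over null pairs. There are at most $qz(A)/K$ such pairs, so $\Delta_A\le qz(A)$.

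**Lemma 5.** *For fixed $K,\tau$ and $A$, with high probability and uniformly over $\theta\in\Theta_n$,*
$$\mathcal E(f_\theta1_{qA})\le\sigma\|f_\theta\|_{n,qA}\big[\Lambda\{(1+d/K)qz(A)-\Delta_A(\theta)\}\big]^{1/2}+o(r_n).$$

*Proof of Lemma 5:* Condition on a design for which Lemma 4(a) and (c) hold, and consider only blocks meeting $qA$. For each pair, let $R_{j\mathcal B}\ge1$ be the least power of two with $\|f_{\theta,j}\|_{\mathcal B}\le R_{j\mathcal B}\delta$.

Label $\theta$ by these numbers and by the values of $F$ and $G$ on null pairs. There are at most $(C\log n)^{Cq}$ labels. Lemma 4(c) gives $\sum R_{j\mathcal B}^2\le Cr_n$. By Jensen's inequality, $\sum\log R_{j\mathcal B}\le Cq\log\log n$.

For a fixed label, we cover the restrictions of $\zeta(\theta_j)$ to $\mathcal B$ at radius $C\delta$. There are three cases.

- On null pairs, use Lemma 3.
- If $|\beta_{0j}|>1/\log n$ throughout $\mathcal B$, Lemma 4(c) shows that $\zeta(\theta_j)=\theta_j\mp\alpha$ there, with a fixed sign. A volume bound gives log covering number at most $(K+d)\log(CR_{j\mathcal B})$.
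- On all other pairs, boundedness gives log covering number at most $C\log n$.

The third case contains $o(q)$ pairs. Apart from $O(1)$ boundary blocks, uniform continuity places its blocks in $\{0<|\beta_{0j}|\le o(1)\}$, and this set occupies a vanishing fraction of the domain.

Taking products, we partition the splines with a given label into sets whose number has logarithm at most
$$\tfrac12\Lambda\{(1+d/K)qz(A)-\Delta_A\}+o(r_n).$$
Choose a representative $\bar\theta$ of each set. These choices depend only on the design. By (C2), each representative satisfies
$$\mathcal E(f_{\bar\theta}1_{qA})\le\sigma\|f_{\bar\theta}\|_{n,qA}(2t)^{1/2}$$
except with probability $e^{-t}$. Take $t$ to be the sum of $q$, the logarithm of the number of labels, and the logarithm of the number of sets for that label. A union bound proves the lemma for all representatives.

For any $\theta$ and its representative, Lemma 4(a) gives $\|f_\theta-f_{\bar\theta}\|_{n,qA}\le Cq^{1/2}$. By Lemma 4(b), replacing $\bar\theta$ by $\theta$ changes both sides by $O\{(qr_n)^{1/2}\}=o(r_n)$. ∎

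**Lemma 6.** *For every $\tau>0$, there is $C_1$ such that, with high probability, some $\theta\in\Theta_n$ has $\Gamma(\theta)\ge\sigma^2q\Lambda(z-\tau)$.*

*Proof of Lemma 6:* Fix a large integer $k$, put $K=2k+d+1$, and then fix a small $\gamma>0$.

*Step 1: $k$ movable spikes in one block.* Let $B_0,\dots,B_{2k}$ be the B-splines supported in $[0,K]$, so that $B_t$ is positive exactly on $(t,t+d+1)$. We use the Hermite form of the Schoenberg–Whitney theorem (de Boor, 2001, Chapter XIII). Let $\xi_0\le\dots\le\xi_{2k}$, where repeated sites are not knots and occur at most $d+1$ times. Then Hermite interpolation at these sites from the span of the $B_t$ is uniquely solvable if $B_t(\xi_t)>0$ for all $t$.

For coefficient $j$, put $y_l=2l+j/(p+1)$ for $l=1,\dots,k$. For any $x\in(0,K)$, the sorted list of $x,y_1,y_1,\dots,y_k,y_k$ meets the condition. Indeed, $y_l\in(2l,2l+1)$ receives indices in $\{2l-2,2l-1,2l\}$. The point $x$ can be assigned the index $2l$, where $l$ is the number of the $y$'s not exceeding it. Since $d\ge2$, every site lies where its B-spline is positive.

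There is therefore a $\psi$ in the span with $\psi(1)>0$ and $\psi(y_l)=\psi'(y_l)=0$ for all $l$. By uniqueness, $\psi$ has no other zero in $(0,K)$ and $\psi''(y_l)\ne0$. Hence $\psi\ge0$ and $\kappa_l=\psi''(y_l)/2>0$. Rescale so that $\psi\le\alpha$.

For $s$ near $y$ and small $h\in[0,\infty)^k$, let $\psi_{s,h}$ be the member of the span with
$$\psi_{s,h}(1)=\psi(1),\qquad\psi_{s,h}(s_l)=-h_l,\qquad\psi_{s,h}'(s_l)=0 .$$
Its coefficients are continuous in $(s,h)$. On the first and last cells, it is a positive multiple of one B-spline. Thus there is a fixed neighborhood of $(y,0)$ on which two properties hold:

- on a fixed interval around each $y_l$, the function $\psi''_{s,h}/2$ lies between $(1-\gamma)\kappa_l$ and $(1+\gamma)\kappa_l$;
- $\psi_{s,h}\ge0$ outside these intervals, and $\psi_{s,h}\le2\alpha$ everywhere.

Consequently $\zeta(\alpha-\psi_{s,h})$ consists of $k$ bumps. The $l$th bump differs from the parabolic bump $\{h_l-\kappa_l(x-s_l)^2\}_+$ by at most $C\gamma$ times the norm of the latter, in $L_2$.

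*Step 2: choosing the locations.* Condition on a design for which Lemma 4(a) holds. Put $u=\{2(1-\gamma)\Lambda\}^{1/2}$. Regard a parabolic bump $\phi$ as a vector function that is nonzero only in coordinate $j$.

For each allowed center, continuity gives a height at which $\|\phi\|_n=\sigma u$. By Lemma 4(a), this height has order $\lambda^2\Lambda^{2/5}$, and the support has length of order $\lambda\Lambda^{1/5}$. Each spike thus has at least $c/(\lambda\Lambda^{1/5})$ candidates with disjoint supports.

The variables $\mathcal E(\phi)$ of these candidates are independent, with standard deviation $\sigma^2u$. The Berry–Esseen inequality gives
$$\Pr\{\mathcal E(\phi)\ge\sigma^2u^2\}\ge1-\Phi(u)-C\lambda^2\Lambda^{2/5}\ge c\lambda^{1-\gamma}\Lambda^{-1/2},$$
where $\Phi$ is the standard normal distribution function. All candidates for one spike fail with probability at most $\exp(-c\lambda^{-\gamma}/\Lambda)$. A union bound over $O(q)$ spikes shows that, with high probability, each has a candidate with $2\mathcal E(\phi)-\|\phi\|_n^2\ge\sigma^2u^2$.

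*Step 3: assembly.* Take $\theta^*$ with $\theta_j^*=\alpha$ on $qZ_j^\gamma$. On each full block in that set, subtract from $\theta_j^*$ the translate of $\psi_{s,h}$ with the chosen centers and heights. This defines $\theta\in\mathbb F^p$.

Let $f^0$ be the sum of the chosen parabolic bumps. Their supports are disjoint, even for different $j$, provided the neighborhoods in Step 1 are small. Their gains therefore add. We obtain $\|f^0\|_n^2\le Cr_n$ and
$$2\mathcal E(f^0)-\|f^0\|_n^2\ge(1-\gamma)\frac{2k}K\,\sigma^2q\Lambda(z-p\gamma)-o(r_n).$$

Write $f_\theta=f^0+g+f_{\theta^*}$. The function $g$ is piecewise polynomial on $O(q)$ intervals. Step 1 and Lemma 4(a) give $\|g\|_n\le C\gamma r_n^{1/2}+O(q^{1/2})$. By Lemma 4(b) and (S2.1), $\Gamma(\theta)$ differs from the gain of $f^0$ by at most $C\gamma r_n+o(r_n)$, with $C$ independent of $\gamma$. Taking $k$ large and then $\gamma$ small completes the proof. ∎

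*Proof of Theorem 1:* Since $n\rho=o(r_n)$, bounded splines have penalty $o(r_n)$. By (S3.5), $\hat\theta\in\Theta_n$ with high probability when $C_1$ is large. Lemma 6 and (S3.4) give
$$\Gamma(\hat\theta)\ge\sigma^2q\Lambda\{z-o_p(1)\}. \tag{S3.7}$$

Put $A_1=A$, $A_2=[0,1]\setminus A$ and $t_l=\|\hat f\|_{n,qA_l}/\{\sigma(q\Lambda)^{1/2}\}$. Apply Lemma 5 to both sets and drop the deficiencies. Since $K$ is arbitrary,
$$\frac{\Gamma(\hat\theta)}{\sigma^2q\Lambda}\le\sum_{l=1}^2\{2t_lz(A_l)^{1/2}-t_l^2\}+o_p(1)=z-\sum_{l=1}^2\{t_l-z(A_l)^{1/2}\}^2+o_p(1).$$
Comparison with (S3.7) gives $t_1^2\to_pz(A)$ and $\Gamma(\hat\theta)/(\sigma^2q\Lambda)\to_pz$. These are the two limits, because $\Lambda=(\log N)/5$. The last assertion follows from Lemma 4(c) and the identity $\|\hat f\|^2/\delta^2=n\int_0^1|\hat\beta-\beta_0|^2dw$. ∎

*Proof of Theorem 2:* Apply Lemma 5 with $A=[0,1]$, and write $\hat\Delta=\Delta_A(\hat\theta)$. Maximizing the resulting bound on the gain over $\|\hat f\|_n$ gives
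$$\Gamma(\hat\theta)\le\sigma^2\Lambda\{(1+d/K)qz-\hat\Delta\}+o_p(r_n).$$
By (S3.7), for every fixed $K$ and $\tau$,
$$\hat\Delta/q\le dz/K+o_p(1). \tag{S3.8}$$

(a) The number of wide cells in null pairs is at most $\hat\Delta$. These pairs cover all but $O(K)$ cells of each $qZ_j$. On the original scale, therefore,
$$|\{w\in Z_j:\hat\beta_j(w)\ne0\}|\le\tau+dz/K+o_p(1).$$
Let $K\to\infty$ and $\tau\to0$. In the other direction, Lemma 4(c) places $\{\hat\beta_j=0\}\setminus Z_j$ inside $\{0<|\beta_{0j}|\le1/\log n\}$, whose length tends to zero.

(b) Let $G_j$ be the sum of $G$ over the null pairs for coefficient $j$. Summing $\tau(K-2G)\le\Delta$ and using (S3.8) gives
$$2G_j/q\ge|Z_j|-dz/(K\tau)-o_p(1).$$
A component counted by $G_j$ has length in $[c\lambda,\lambda^{1-\tau}]$ on the $x$ scale, by (S3.2). Its height lies between $\delta|J|^{-1/2}$ and $C|J|^2$, and hence in $[\lambda^{2+\tau/2},C\lambda^{2-2\tau}]$. For large $n$, it satisfies the inequalities in the theorem. Since $K$ is arbitrary, the count follows. ∎

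*Proof of Theorem 3:* (a) Take $\theta^*$ with $\theta_j^*=0$ on $qZ_j^\gamma$. By (S3.5) and Lemma 4(a), $\|\hat f\|_n^2=o_p(n)$ and
$$\int|\hat\theta|^2dP_W\le\sum_j\int_{Z_j^c}\theta_{0j}^2\,dP_W+C\gamma+o_p(1). \tag{S3.9}$$
In particular, the squared Lipschitz constants of $\hat\beta-\zeta(\theta^*)$ on the cells sum to $O_p(q)$. Lemma 4(a) then shows that $\hat\beta\to_p\beta_0$ in $L_2[0,1]$.

Wherever $|\hat\beta_j-\beta_{0j}|<|\beta_{0j}|$, we have $\hat\theta_j-\theta_{0j}=\hat\beta_j-\beta_{0j}$. So $\hat\theta_j\to\theta_{0j}$ in measure on $Z_j^c$, in probability. Fatou's lemma along subsequences gives
$$\int_{Z_j^c}\hat\theta_j^2\,dP_W\ge\int_{Z_j^c}\theta_{0j}^2\,dP_W-o_p(1).$$
Since $\gamma$ is arbitrary, (S3.9) implies $\int_{Z_j}\hat\theta_j^2\,dP_W\to_p0$. Each knot interval in $Z_j$ on which $|\hat\theta_j|$ exceeds $\alpha$ somewhere contributes at least $c/q$ to this integral. This proves (a).

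(b) Lemma 4 holds uniformly over constant coefficients bounded by one, with $\theta^*$ constant and $f_{\theta^*}=0$. If $\int_0^1|\hat\beta-\beta_0|^2dw\le r_n/n$, then $\|\hat f\|\le1$ for large $n$, so $\hat\theta$ is bounded. By the norm equivalence in Lemma 4(c), it suffices to prove $\|\hat f\|_n^2\ge cr_n$ with high probability. We may also assume $\|\hat f\|_n^2\le r_n$. Split the sequence into two subsequences, according to a small constant $c_1$.

Suppose $n\rho\le c_1r_n$, and take $b_n=0$. Lemma 6 supplies a bounded competitor with gain at least $c_0r_n$, for some $c_0>0$. Its penalty is at most $Cc_1r_n$. For small $c_1$, (S3.4) gives $\Gamma(\hat\theta)\ge c_0r_n/2$. Lemma 4(b) then forces $\|\hat f\|_n^2\ge cr_n$.

Suppose $n\rho>c_1r_n$, and take $b_n^2=c_2r_n/n$. Assume that $\|\hat f\|_n^2\le c_3c_2r_n$, where $c_2,c_3\in(0,1)$. For small $c_3$, Lemma 4(c) gives $\int_0^1|\hat\beta-\beta_0|^2dw\le b_n^2/2$. Then $|\hat\theta_1|>\alpha$ on at least half of the domain, so $\operatorname{pen}(\hat\theta)\ge cc_1r_n$.

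However, (S3.4) with $\theta=0$ and Lemma 4(b) give
$$\operatorname{pen}(\hat\theta)\le\Gamma(\hat\theta)-\Gamma(0)+o(r_n)\le Cc_2^{1/2}r_n+o(r_n).$$
For small $c_2$, this is a contradiction. Hence $\|\hat f\|_n^2>c_3c_2r_n$ with high probability. ∎
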